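# Linear Dynamical Systems with O-Minimal Targets: Reachability and Unbounded Robust Safety Are Undecidable in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Robust Safety Problem asks whether, for some $\varepsilon>0$, a linear dynamical system started within distance $\varepsilon$ of a set $S$ never enters a set $T$. Karimov used o-minimality to decide it in every dimension for algebraic matrices, semialgebraic $T$ and bounded semialgebraic $S$. His method approximates the best $\varepsilon$ but does not compute it exactly. We show that both limitations are unavoidable when the sets are definable in the o-minimal structure of the reals with exponentiation and restricted sine and cosine. For such targets and one explicit system $t\mapsto e^{tA}$ in dimension four, observed at integer times or continuously, three problems are undecidable: reachability from a fixed point, robust safety from a fixed ray, and whether the best $\varepsilon$ for a fixed point equals $1/2$. These results are unconditional. Assuming Schanuel's conjecture, robust safety from bounded sets remains decidable in this setting, and in continuous time all three problems are decidable in dimension at most three. For algebraic matrices and semialgebraic sets we do not prove undecidability. There we show that computing the best $\varepsilon$ for bounded $S$ is Turing-equivalent to the Reachability Problem.

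## 1 Introduction

A linear dynamical system (LDS) moves a point $w\in\mathbb R^d$ to $\Phi_tw$ at time $t$. In *discrete time*, $t\in\mathbb N$ and $\Phi_t=M^t$ for a matrix $M$. In *continuous time*, $t\in\mathbb R_{\ge0}$ and $\Phi_t=e^{tA}$. Sampling the latter system at integer times gives the former with $M=e^A$. The basic verification question is whether the orbit of a point meets a target $T$. In discrete time, with rational data and semialgebraic $T$, this is the *Reachability Problem*. It contains the Skolem and Positivity Problems, and its decidability is open.

Allowing a small error in the initial point changes the picture. For an initial set $S$ with open $\varepsilon$-neighbourhood $B(S,\varepsilon)$, define the safety margins

$$
\begin{aligned}
\mu_1&=\sup\{\varepsilon\ge0:\Phi_tB(S,\varepsilon)\cap T=\varnothing\text{ for all }t\},\\
\mu_2&=\sup\{\varepsilon\ge0:\Phi_tB(S,\varepsilon)\cap T=\varnothing\text{ for all sufficiently large }t\}.
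\end{aligned}
$$

The *Robust Safety Problem* asks whether $\mu_1>0$. Karimov [13, Theorem 1] considered real algebraic $M$, non-empty bounded semialgebraic $S$, and semialgebraic $T$. He showed that one can compute $\mu_2$, approximate $\mu_1$, and decide whether $\mu_1>0$. Moreover, for rational $\varepsilon\in(0,\mu_2)$ one can compute a time after which $M^nB(S,\varepsilon)$ misses $T$. His theorem leaves out unbounded $S$, the exact value of $\mu_1$, and safety at the critical radius $\varepsilon=\mu_2$.

The proof, called the Decomposition Method, rests on o-minimality and Kronecker's theorem. It is therefore natural to ask whether better use of these tools could close the three gaps. To answer this we work in a setting where both tools apply: the systems are $e^{tA}$ with $A$ real algebraic, and the sets are definable without parameters in the o-minimal structure

$$\mathbb E=\langle\mathbb R;0,1,<,+,\cdot,\exp,\sin|_{[0,1]},\cos|_{[0,1]}\rangle .$$

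We call such sets *definable*. They are the unsafe sets for which Almagor et al. [3, Theorem 3.9] decide the existence of o-minimal invariants, assuming Schanuel's conjecture. Our main result is that in this setting none of the gaps can be closed, even for one fixed system.

**Theorem 1.** *Let*

$$
A_0=\begin{pmatrix}1&-1&0&0\\1&1&0&0\\0&0&0&-\sqrt2\\0&0&\sqrt2&0\end{pmatrix},\qquad p=(1,0,1,0),\qquad s=(1,0,\tfrac12,0),
$$

*and $\Phi_t=e^{tA_0}$. In both discrete and continuous time, each of the following is undecidable, given a definable set $T\subseteq\mathbb R^4$.*

- *(a) Does the orbit of $p$ meet $T$?*
- *(b) For the ray $S=\mathbb R_{\ge0}\,p$, is $\mu_1>0$?*
- *(c) For $S=\{s\}$, and under the promise that $\mu_2=1/2$, is $\mu_1=1/2$?*

*Moreover, for the $5\times5$ matrix $\operatorname{diag}(A_0,0)$, the ray $S=\mathbb R_{\ge0}(p,0)$ and definable $T\subseteq\mathbb R^5$, the Robust Safety Problem is $\Sigma^0_2$-hard in both time domains.*

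Since neighbourhoods are open, $\mu_1=\mu_2$ holds exactly when $B(S,\mu_2)$ is safe. Thus (c) covers both the exact margin and the critical radius. By the last statement, neither robust safety nor its failure is semi-decidable in dimension five. Rescaling the fourth coordinate turns $A_0$ into an integer matrix and does not affect (a), (b) or the last statement.

The next theorem supplies the matching upper bounds. To *compute* a margin means to output a formula defining it, or to report that it is infinite.

**Theorem 2.** *Assume that the theory of $\mathbb E$ is decidable, which follows from Schanuel's conjecture. Let $\Phi_t=e^{tA}$ for a given real algebraic $d\times d$ matrix $A$, and let $S,T\subseteq\mathbb R^d$ be given non-empty definable sets.*

- *(a) If $S$ is bounded, then in both time domains we can compute $\mu_2$, approximate $\mu_1$ to any precision, and decide whether $\mu_1>0$.*
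- *(b) If $d\le3$ and time is continuous, then we can compute $\mu_1$ and $\mu_2$, and decide whether some orbit from $S$ meets $T$.*

Part (a) adapts Karimov's argument. It shows that, under the stated assumption, boundedness is what separates decidability from undecidability in Theorem 1(b). Part (b) shows that dimension four is then optimal in continuous time.

Section 6 gives two further results. First, in continuous time and dimension eight, the three problems remain undecidable for targets defined using exponentiation alone. Second, in the original setting of [13], computing $\mu_1$ is Turing-equivalent to the Reachability Problem, and robust safety from a ray is at least as hard. We stress that $e^{A_0}$ has transcendental entries and that our undecidable instances use non-semialgebraic targets. Theorem 1 therefore does not settle the Reachability Problem or the Continuous Skolem Problem.

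The obstacle to proving Theorem 1 is that one orbit offers only one unknown, the time. Two rotations count two integers $x$ and $y$, their numbers of revolutions. These are not independent, however, since $(x,y)$ stays in a strip around the line $y=\sqrt2x$. Our key observation is that a lattice point of this strip still carries two independent integers. If

$$y+\sqrt2x=r(3+2\sqrt2)^m,$$

then $r$ and $m$ can both be recovered by definable functions, and the point lies in the strip whenever $m$ is large compared with $r$. Most lattice points of the strip do not have this form, and we exclude them with a Liouville-type inequality.

**Related work.** The closest lower bounds are reductions from open problems in Diophantine approximation. Akshay et al. [1] prove such hardness for safety from a given ball, with hyperplane and halfspace targets. Our use of a ball that almost touches the unsafe region is in the spirit of their construction. Chonev et al. [5] prove Diophantine hardness of the Continuous Skolem Problem with two independent frequencies, and reduce the case of one frequency to bounded time. Using two frequencies to observe rational approximations of their ratio is their idea, and Theorem 2(b) parallels their one-frequency result. On the positive side, invariant synthesis for unsafe sets beyond the semialgebraic ones is treated in [2, 3]. Continuous-time robust safety for a single initial point and semialgebraic targets is decided, assuming Schanuel's conjecture, in [6, Appendix B].

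Known undecidability proofs for linear systems draw their integer unknowns from additional features, such as control inputs [10] or repeated visits to a target [14]. The theorems of Richardson [20] and Laczkovich [15] need only one real variable, but they apply the unrestricted sine to non-linear arguments, as in $\sin(x\sin x^n)$. An LDS cannot produce these. To our knowledge, Theorem 1(a) is the first undecidability result for a single visit of a single orbit to a definable target.

Lemma 4 below is a version of the technique by which Matiyasevich [18] and Jones and Matiyasevich [11] reduce exponential Diophantine equations to three unknowns. Its digit-counting device is also used by Mazzanti [19]. What is new is the passage from that lemma to a strip of irrational slope, and from there to the dynamics.

## 2 Preliminaries

### 2.1 Notation and conventions

We let $0\in\mathbb N$. Norms and distances $d(\cdot,\cdot)$ are Euclidean, and $B(w,\varepsilon)$ is an open ball. We identify $\mathbb C^k$ with $\mathbb R^{2k}$. The *time domain* $\mathbb I$ is either $\mathbb N$ or $\mathbb R_{\ge0}$. The power series of the principal logarithm gives

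$$|\zeta-1|<\delta\le\tfrac12\quad\Longrightarrow\quad|\operatorname{Log}\zeta|<2\delta. \tag{1}$$

### 2.2 Logical theories

Sets are always defined without parameters and are represented by their formulas. A set is *semialgebraic* if it is definable in the ordered field of reals, and *$\mathbb R_{\exp}$-definable* if it is definable in that field with $\exp$. By the addition formulas, sine and cosine on any interval $[-N,N]$ are definable in $\mathbb E$, effectively in $N$. Hence so is $\pi$.

The structure $\mathbb E$ is o-minimal [9]: a definable subset of $\mathbb R$ is a finite union of points and intervals. We use two standard consequences [8]. A definable function of one variable is eventually monotone, and a definable family of non-empty sets has a definable choice function. The theory of $\mathbb E$ is decidable if Schanuel's conjecture holds over $\mathbb C$ [16, Theorem 3.1]; see also [3, Section 2].

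### 2.3 Exponential Diophantine equations

For $n\in\mathbb N^k$ write $2^n=(2^{n_1},\dots,2^{n_k})$. The single-fold form of the Davis–Putnam–Robinson theorem [7, 17, 12] states the following. For every recursively enumerable relation $R$ there is an integer polynomial $P_R$ such that $P_R(e,n,2^n)=0$ has exactly one solution $n$ in natural numbers if $e\in R$, and none otherwise.

Apply this to the relation "machine $e_1$ halts on input $e_2$", and regard $e_2$ as another unknown. The number of solutions is then the number of inputs on which the machine halts. Consequently, for equations

$$P(n,2^n)=0,\qquad n\in\mathbb N^k, \tag{2}$$

where $P$ is a given integer polynomial, solvability is undecidable and having finitely many solutions is $\Sigma^0_2$-hard.

## 3 Lattice points and tolerant targets

Our reductions pass through the following statement, which does not mention dynamics.

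**Theorem 3.** *Given an equation (2), we can compute an open $\mathbb R_{\exp}$-definable set*

$$X\subseteq\{(x,y)\in\mathbb R^2: x>0,\ 0<y-\sqrt2x<1\}$$

*such that $X\cap\mathbb Z^2$ is empty if and only if (2) has no solution, and finite if and only if (2) has finitely many solutions.*

We prove it in Sections 3.1 and 3.2. Section 3.3 then provides a general way to turn reachability questions into questions about margins. Fix $P$, and let

$$Z=\{(2+n_1+\dots+n_k)^2: n\text{ solves (2)}\}.$$

This is a set of perfect squares. It is empty, or finite, exactly when the solution set of (2) is.

### 3.1 A single divisibility test

**Lemma 4.** *We can compute continuous $\mathbb R_{\exp}$-definable functions $L,F\colon(1,\infty)\to(0,\infty)$ with the following property. For every integer $a\ge2$, the value $L(a)$ is an integer, and there is an integer $c(a)\ge2aL(a)$ such that*

- *(i) $|F(a)-c(a)|<\frac14a^{-L(a)}$;*
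- *(ii) if $a\in Z$, then $2L(a)$ divides $c(a)$;*
- *(iii) if $a\notin Z$, then $L(a)$ does not divide $c(a)$.*

*Proof.* Put

$$Q(a,n)=P(n,2^n)^2+\bigl(a-(2+n_1+\dots+n_k)^2\bigr)^2 .$$

Let $a\ge2$ be an integer. All zeros of $Q(a,\cdot)$ in $\mathbb N^k$ lie in the box $\{0,\dots,a-1\}^k$. Their number $N(a)$ is positive exactly when $a\in Z$.

View $Q$ as a polynomial in $a$, the $n_i$ and the $2^{n_i}$. Let $C$ be its degree plus the sum of the absolute values of its coefficients, and put $b=Ca\ge2$. On the box each variable is at most $2^a$, so $0\le Q<2^b$. Define

$$W(a)=\sum_{n\in\{0,\dots,a-1\}^k}2^{\,2b(n_1+n_2a+\dots+n_ka^{k-1})}\,(2^b-1)\bigl(2^b+1-Q(a,n)\bigr). \tag{3}$$

We count the ones in the binary expansion of $W=W(a)$. The number $(2^b-1)(2^b+1-Q)$ is positive and less than $2^{2b}$, so the summands occupy disjoint blocks of $2b$ digits. If $Q=0$, this number is $2^{2b}-1$ and has $2b$ ones. If $1\le Q<2^b$, it equals

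$$(2^b-Q)\,2^b+(Q-1).$$

The $b$-digit expansions of $2^b-Q$ and $Q-1$ are complementary, because the two numbers sum to $2^b-1$. So in this case there are $b$ ones. Altogether $W$ has $b(a^k+N(a))$ ones. By Legendre's formula, this count is the exponent of $2$ in $\binom{2W}{W}$.

Now set

$$L=2^{ba^k+1},\qquad H=4^{W+1}a^LL,\qquad F=\frac{(H+1)^{2W}}{H^W},\qquad c=\sum_{i=W}^{2W}\binom{2W}{i}H^{i-W}.$$

Then $c\ge H\ge2aL$, and

$$0<F-c=\sum_{i<W}\binom{2W}{i}H^{i-W}<\frac{4^W}{H}\le\tfrac14a^{-L},$$

which is (i). As $2L$ divides $H$, we have $c\equiv\binom{2W}{W}\pmod{2L}$. The exponent of $2$ in this binomial coefficient is $ba^k$ if $a\notin Z$, and at least $ba^k+2$ if $a\in Z$. This gives (ii) and (iii).

It remains to extend $W$ to real $a>1$. Expand $Q$ into monomials. Then (3) becomes a finite sum, each term of which is an integer polynomial in $a$ and $2^b$ times a product

$$\prod_{i=1}^k\ \sum_{m=0}^{a-1}m^{e_i}q_i^m,\qquad q_i=2^{2ba^{i-1}+f_i}>1,$$

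with constants $e_i,f_i\in\mathbb N$. We have

$$\sum_{m=0}^{a-1}m^eq^m=\Bigl(q\frac{\partial}{\partial q}\Bigr)^e\,\frac{q^a-1}{q-1}.$$

The right-hand side is a computable polynomial in $q$, $a$ and $q^a$, divided by $(q-1)^{e+1}$. Substituting it gives a continuous $\mathbb R_{\exp}$-definable function $W$ on $(1,\infty)$. The formulas for $L$, $H$ and $F$ then define positive continuous functions there. ∎

### 3.2 Applications of Pell's equation

Let $u=3+2\sqrt2$. Recall that the positive algebraic integers of norm $1$ in $\mathbb Q(\sqrt2)$ are exactly the integer powers of $u$. For $(x,y)\in\mathbb R^2$ write $\xi=y+\sqrt2x$ and $\xi'=y-\sqrt2x$. On the region $\xi,\xi'>0$ we use the coordinates

$$a=\xi\xi'=y^2-2x^2,\qquad j=\log_u(\xi/\xi').$$

They determine $(x,y)$. At a lattice point, $a$ is an integer. The coordinate $j$ need not be, but it cannot be very close to any other rational number.

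**Lemma 5.** *Let $(x,y)\in\mathbb Z^2$ satisfy $\xi,\xi'>0$, and let $L\ge1$ and $c$ be integers. If $|Lj-c|<\frac12a^{-L}$, then $j\in\mathbb Z$ and $c=Lj$.*

*Proof.* Put $\theta=Lj-c$. Since $\xi/\xi'=\xi^2/a$, we have

$$a^Lu^\theta=\xi^{2L}u^{-c}\in\mathbb Z[\sqrt2].$$

The conjugate of this number is $\xi'^{\,2L}u^c=a^Lu^{-\theta}$. Hence $a^L(u^\theta-u^{-\theta})\in2\sqrt2\,\mathbb Z$. As $|\theta|\le1$, convexity of $\sinh$ on $[0,\infty)$ gives

$$a^L|u^\theta-u^{-\theta}|\le a^L|\theta|(u-u^{-1})=4\sqrt2\,a^L|\theta|<2\sqrt2 .$$

Therefore $\theta=0$, that is, $(\xi/\xi')^L=u^c$. It follows that $\xi/\xi'$ is an algebraic integer. It is positive, lies in $\mathbb Q(\sqrt2)$ and has norm $1$, so it is an integer power of $u$. ∎

*Proof of Theorem 3.* With $L$ and $F$ from Lemma 4, let

$$X=\bigl\{(x,y):\ 0<\xi'<1,\quad a>1,\quad |L(a)\,j-F(a)|<\tfrac14a^{-L(a)}\bigr\}.$$

This set is open and $\mathbb R_{\exp}$-definable. Its points satisfy $\xi>1>\xi'$, so $x>0$. We show that $(x,y)\mapsto a$ is a bijection from $X\cap\mathbb Z^2$ to $Z$.

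Let $(x,y)\in X\cap\mathbb Z^2$. Then $a\ge2$ is an integer, and Lemma 4(i) gives $|L(a)j-c(a)|<\frac12a^{-L(a)}$. By Lemma 5, $j=c(a)/L(a)$ is an integer. So $a\in Z$ by Lemma 4(iii). Since $a$ determines $j$, the map is injective.

Conversely, let $a=r^2\in Z$ with $r\in\mathbb N$. By Lemma 4, $m=c(a)/(2L(a))$ is an integer and $m\ge a$. Define integers $x,y$ by $y+\sqrt2x=ru^m$. Then $\xi'=ru^{-m}\in(0,1)$, $\xi\xi'=a$ and $j=2m$. Thus $L(a)j=c(a)$, and $(x,y)\in X$ by Lemma 4(i). ∎

For $v\in X$ we write

$$g(v)=\min\{1,\ d(v,\mathbb R^2\setminus X)\}.$$

This function is positive and $\mathbb R_{\exp}$-definable, and $B(v,g(v))\subseteq X$.

### 3.3 From reachability to safety margins

Consider linear maps $(\Phi_t)_{t\in\mathbb I}$ on $\mathbb R^d$, a rational point $p$, and the orthogonal projection $\Pi$ onto some of the coordinates. Put $s=p-\frac12\Pi p$. We call these data *admissible* if

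- $\|\Pi p\|=1$, and $\|\Pi\Phi_tw\|=\|\Pi w\|$ for all $t$ and $w$;
- $\|\Phi_tw\|\to\infty$ as $t\to\infty$, uniformly for $w\in B(s,\frac12)$.

**Definition 6.** Let $U$ be a set of pairs $(z,\delta)\in\mathbb R^d\times(0,1]$ with $\|\Pi z\|=1$. We say that $U$ is *hit* if $z=\Phi_tp$ for some $(z,\delta)\in U$ and $t\in\mathbb I$. It is *nearly hit* if $z\in\Phi_tB(p,\delta)$ for some $(z,\delta)\in U$ and $t\in\mathbb I$. It is a *tolerant target* if being nearly hit implies being hit.

Thus each point of a tolerant target specifies an initial error that is harmless for it. Given $U$, put

$$\lambda(\delta)=\frac{2\|p\|}{\delta},\qquad \eta(z,\delta)=\Bigl(\frac{\delta}{4\|p\|\,\|z\|}\Bigr)^2,$$

and define

$$
\begin{aligned}
T_0&=\{z:(z,\delta)\in U\},\\
T_1&=\{\lambda(\delta)\,z:(z,\delta)\in U\},\\
T_2&=\{(1-\eta(z,\delta))\,z:(z,\delta)\in U\}\cup\{z:\|\Pi z\|\ge1\}.
\end{aligned}
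$$

These sets are first-order definable from $U$ in the ordered field. Clearly the orbit of $p$ meets $T_0$ if and only if $U$ is hit.

**Lemma 7.** *Let $U$ be a tolerant target for admissible data.*

- *(a) For $S=\mathbb R_{\ge0}\,p$ and the target $T_1$, we have $\mu_1=0$ if $U$ is hit, and $\mu_1\ge1$ otherwise.*
- *(b) For $S=\{s\}$ and the target $T_2$, we have $\mu_2=\frac12$. Moreover, $\mu_1<\frac12$ if and only if $U$ is hit.*

*Proof.* Note that $\|p\|\ge1$, and that $\|z\|\ge1$ for $(z,\delta)\in U$.

(a) If $\Phi_tp=z$ with $(z,\delta)\in U$, then the point $\lambda(\delta)p\in S$ reaches $T_1$, so $\mu_1=0$. For the other case it suffices to show that, for $(z,\delta)\in U$,

$$\lambda(\delta)z\in\Phi_tB(S,1)\quad\Longrightarrow\quad z\in\Phi_tB(p,\delta). \tag{4}$$

Dividing by $\lambda=\lambda(\delta)$, we obtain $w$ and $\alpha\ge0$ with $\Phi_tw=z$ and $\|w-\alpha p\|<1/\lambda$. Since $\|\Pi w\|=\|\Pi z\|=1=\|\Pi p\|$, we have $|1-\alpha|<1/\lambda$. Hence $\|w-p\|<(1+\|p\|)/\lambda\le\delta$.

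(b) The whole orbit of $p$ lies in $T_2$, and $\|p-s\|=\frac12$. So $\mu_1\le\mu_2\le\frac12$.

Suppose that $y\in B(s,\varepsilon)$ with $\varepsilon\le\frac12$, and that $\Phi_ty\in T_2$. As $\|\Pi y\|<\frac12+\varepsilon\le1$, there is $(z,\delta)\in U$ such that, with $\eta=\eta(z,\delta)$,

$$\Phi_ty=(1-\eta)z\qquad\text{and}\qquad\|\Pi y\|=1-\eta. \tag{5}$$

If $\varepsilon<\frac12$, then $\eta>\frac12-\varepsilon>0$. This bounds $\|z\|$ in terms of $\varepsilon$, and by admissibility it bounds $t$. Therefore $\mu_2=\frac12$.

If $U$ is hit at $(z,\delta)$, then $(1-\eta)p$ reaches $T_2$. Since $\eta\|p\|^2\le\frac1{16}$,

$$\|(1-\eta)p-s\|^2=\|\tfrac12\Pi p-\eta p\|^2=\tfrac14-\eta+\eta^2\|p\|^2<\tfrac14 .$$

So $\mu_1<\frac12$.

Conversely, if $\mu_1<\frac12$, then (5) holds for some $y\in B(s,\frac12)$. Put $h=y-p$. The inequality $\|h+\frac12\Pi p\|<\frac12$ says that $\langle h,\Pi p\rangle<-\|h\|^2$. Hence

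$$(1-\eta)^2=1+2\langle h,\Pi p\rangle+\|\Pi h\|^2<1-\|h\|^2,$$

and $\|h\|<\sqrt{2\eta}$. The point $w=y/(1-\eta)$ satisfies $\Phi_tw=z$ and

$$\|w-p\|\le\frac{\|h\|+\eta\|p\|}{1-\eta}\le\frac{16}{15}\Bigl(\frac{\sqrt2}{4}+\frac1{16}\Bigr)\delta<\delta .$$

Thus $U$ is nearly hit, and therefore hit. ∎

## 4 Proof of Theorem 1

In complex coordinates the system is

$$\Phi_t(w_1,w_2)=\bigl(e^{(1+\mathrm i)t}w_1,\ e^{\mathrm i\sqrt2t}w_2\bigr),\qquad p=(1,1),\qquad s=(1,\tfrac12).$$

Let $\Pi(w_1,w_2)=(0,w_2)$. These data are admissible in either time domain, since $|w_2|$ is conserved and $|w_1|>\frac12$ on $B(s,\frac12)$.

Given an equation (2), let $X$ be the set from Theorem 3. For $v=(x,y)\in X$ and real $\tau\in[2\pi x,2\pi x+1]$, put

$$z(v,\tau)=\bigl(e^\tau e^{\mathrm i(\tau-2\pi x)},\ e^{\mathrm i(\sqrt2\tau-2\pi y)}\bigr).$$

Let $U$ consist of all the pairs $(z(v,\tau),\,g(v)/2)$.

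The first angle lies in $[0,1]$. The second equals

$$\sqrt2(\tau-2\pi x)-2\pi(y-\sqrt2x),$$

which lies in $[-2\pi,\sqrt2]$ because $X$ is contained in the strip. Hence only restricted trigonometric functions are needed, and we can compute a formula defining $U$ in $\mathbb E$.

**Claim.**

- *(i) If $v\in X\cap\mathbb Z^2$, then $\Phi_\tau p=z(v,\tau)$ for some $\tau\in\mathbb N\cap[2\pi x,2\pi x+1]$.*
- *(ii) If $z(v,\tau)\in\Phi_tB(p,g(v)/2)$ for some $t$, then $B(v,g(v))$ contains a point of $X\cap\mathbb Z^2$.*

*Proof.* For (i), take any integer $\tau$ in the interval. It is positive because $x>0$, and we have $e^{2\pi\mathrm ix}=e^{2\pi\mathrm iy}=1$.

For (ii), put $\delta=g(v)/2\le\frac12$ and $h=\tau-t$. The point

$$\Phi_t^{-1}z(v,\tau)=\bigl(e^he^{\mathrm i(h-2\pi x)},\ e^{\mathrm i(\sqrt2h-2\pi y)}\bigr)$$

is within distance $\delta$ of $(1,1)$. By (1) there are integers $m,n$ with

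$$|h|<2\delta,\qquad|h-2\pi(x-m)|<2\delta,\qquad|\sqrt2h-2\pi(y-n)|<2\delta .$$

Since $4$ and $2+2\sqrt2$ are both less than $2\pi$, we get $|x-m|<\delta$ and $|y-n|<\delta$. So $(m,n)\in B(v,g(v))\subseteq X$. ∎

By the Claim, in either time domain $U$ is a tolerant target, and it is hit if and only if $X\cap\mathbb Z^2\ne\varnothing$. By Theorem 3, this happens if and only if (2) is solvable. The target $T_0$ now proves (a). By Lemma 7, the targets $T_1$ and $T_2$ prove (b) and (c).

For the last statement, add a fifth coordinate that stays constant. Let $S=\mathbb R_{\ge0}(p,0)$ and

$$T_3=\bigl\{\bigl(\lambda(\delta)z,\ 1/\|z\|\bigr):(z,\delta)\in U\bigr\}.$$

We show that $\mu_1>0$ if and only if $X\cap\mathbb Z^2$ is finite. Since $\|z(v,\tau)\|^2=e^{2\tau}+1$, and $v$ lies in the strip, $\|z(v,\tau)\|$ tends to infinity exactly when $\|v\|$ does.

Suppose that $X\cap\mathbb Z^2$ is infinite. By part (i) of the Claim, points of the form $(\lambda(\delta)p,1/\|z\|)$ reach $T_3$ for arbitrarily large $\|z\|$. Their distance from $S$ is $1/\|z\|$, so $\mu_1=0$.

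Conversely, suppose that $\mu_1=0$, and let $0<\varepsilon\le1$. Some point of $B(S,\varepsilon)$ reaches a point $(\lambda(\delta)z,1/\|z\|)$ of $T_3$, where $z=z(v,\tau)$ and $\delta=g(v)/2$. The fifth coordinate gives $\|z\|>1/\varepsilon$. Applying (4) to the first four coordinates, and then part (ii) of the Claim, we find a point of $X\cap\mathbb Z^2$ within distance $1$ of $v$. Letting $\varepsilon\to0$ shows that $X\cap\mathbb Z^2$ is unbounded.

Hence $\mu_1>0$ if and only if (2) has finitely many solutions, which is a $\Sigma_2^0$-hard property. ∎

## 5 Proof of Theorem 2

We apply the Decomposition Method of [13] to $e^{tA}$. From the Jordan form, compute commuting real algebraic matrices $A_1,A_2$ with $A=A_1+A_2$, where $A_1$ has real eigenvalues and $A_2$ is diagonalisable with purely imaginary eigenvalues. Then

$$\Phi_t=C_tD_t,\qquad C_t=e^{tA_1},\qquad D_t=e^{tA_2}.$$

The map $t\mapsto C_t$ is definable on $\mathbb R$, and $t\mapsto D_t$ is definable on each interval $[0,N]$.

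**Part (a).** Write $A_2=V\operatorname{diag}(\mathrm i\omega_1,\dots,\mathrm i\omega_d)V^{-1}$ with $V$ algebraic. Let $\mathcal D$ consist of the matrices $V\operatorname{diag}(\zeta_1,\dots,\zeta_d)V^{-1}$ such that every $|\zeta_l|=1$, and $\prod_l\zeta_l^{m_l}=1$ whenever $m\in\mathbb Z^d$ and $m\cdot\omega=0$. This is a compact group containing every $D_t$. It is effectively semialgebraic, since a basis of the integer relations among the algebraic numbers $\omega_l$ can be computed.

As $\pi$ is transcendental, $m\cdot\omega\in2\pi\mathbb Z$ implies $m\cdot\omega=0$. Kronecker's theorem [4, Chapter III] therefore shows that every element of $\mathcal D$ is the limit of $D_{n_r}$ for some integers $n_r\to\infty$. In particular, $\mathcal D$ consists of real matrices. Define

$$\nu=\sup\{\varepsilon\ge0:C_t\,\mathcal D\,B(S,\varepsilon)\cap T=\varnothing\text{ for all sufficiently large real }t\}.$$

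This definition is first-order, so we can compute $\nu$. Clearly $\nu\le\mu_2$.

For the reverse inequality let $\varepsilon>\nu$. By o-minimality, $C_t\mathcal DB(S,\varepsilon)$ meets $T$ for all large $t$. Choose a definable function $y(t)\in\mathcal DB(S,\varepsilon)$ with $C_ty(t)\in T$. Because $S$ is bounded, $y(t)$ is bounded, and so it converges. By compactness its limit is $Dw$ for some $D\in\mathcal D$ and some $w$ with $d(w,S)\le\varepsilon$. Take integers $n_r\to\infty$ with $D_{n_r}\to D$. The points $w_r=D_{n_r}^{-1}y(n_r)$ tend to $w$ and satisfy $\Phi_{n_r}w_r\in T$. Hence $\mu_2\le\varepsilon$. We conclude that $\mu_2=\nu$ in both time domains.

If $\mu_2=0$, then $\mu_1=0$. Otherwise take a rational $\varepsilon\in(0,\mu_2)$, and search for an integer $N$ such that $C_t\mathcal DB(S,\varepsilon)$ misses $T$ for all $t\ge N$. The margin $\mu^{(N)}$ over the times $\mathbb I\cap[0,N]$ is definable, and

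$$\min\{\mu_1,\varepsilon\}=\min\{\mu^{(N)},\varepsilon\}. \tag{6}$$

This decides whether $\mu_1>0$. If the value in (6) is less than $\varepsilon$, it equals $\mu_1$. If not, then $\mu_1\in[\varepsilon,\mu_2]$. Letting $\varepsilon$ increase to $\mu_2$ approximates $\mu_1$ to any precision. When $\mu_2=\infty$ the first case eventually occurs, because $T\neq\varnothing$ makes $\mu_1$ finite.

**Part (b).** If $d\le3$, then $A$ has at most one pair of non-real eigenvalues. So $D_t$ has a definable period $\ell>0$, where we take $\ell=1$ if $A_2=0$. For real $r\ge0$ let

$$Y_r=\{w:C_{r\ell+h}D_hw\in T\text{ for some }h\in[0,\ell)\}.$$

This is a definable family. For $r\in\mathbb N$, the set $Y_r$ consists of the points whose orbit visits $T$ during $[r\ell,(r+1)\ell)$.

An orbit from $S$ meets $T$ if and only if the definable set $\{r\ge0:Y_r\cap S\ne\varnothing\}$ contains an integer. If this set is unbounded, it contains a half-line and hence an integer. Otherwise we find an upper bound and test the integers below it.

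Finally, let $m(r)\in[0,\infty]$ be the distance between $Y_r$ and $S$. Then $\mu_1$ and $\mu_2$ are the infimum and the lower limit of $m(r)$ over $r\in\mathbb N$. By o-minimality we can find $N\in\mathbb N$ such that $m$ is monotone on $[N,\infty)$. Hence

$$\mu_2=\lim_{r\to\infty}m(r),\qquad\mu_1=\min\{m(0),\dots,m(N),\mu_2\},$$

and we can compute both. ∎

## 6 Other applications of tolerant targets

### 6.1 Targets defined by exponentiation alone

The targets of Section 4 use $\pi$ and restricted trigonometric functions. With two more frequencies we can dispense with both.

**Theorem 8.** *There are a real algebraic $8\times8$ matrix and rational points $p,s$ for which, in continuous time, problems (a)–(c) of Theorem 1 are undecidable for $\mathbb R_{\exp}$-definable targets.*

*Proof.* Let $K=\mathbb Q(\sqrt2,\sqrt3)$, with ring of integers $\mathcal O$ and real embeddings $\sigma=(\sigma_0,\dots,\sigma_3)$, where $\sigma_0$ is the inclusion. Let $\omega=(\omega_0,\dots,\omega_3)$ be the basis of $K$ that is dual, under the trace, to an integral basis. The matrix $\Omega=(\sigma_l(\omega_k))_{k,l}$ is invertible, its first column is $\omega$, and $\Omega\,\sigma(\mathcal O)=\mathbb Z^4$. On $\mathbb C^4$ consider

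$$\Phi_tw=\bigl(e^te^{\mathrm i\omega_0t}w_0,\ e^{\mathrm i\omega_1t}w_1,\ e^{\mathrm i\omega_2t}w_2,\ e^{\mathrm i\omega_3t}w_3\bigr),\qquad p=(1,1,1,1).$$

With $\Pi$ the projection onto $w_3$, these data are admissible.

By Dirichlet's unit theorem, the vectors $\log\sigma(\xi)$, for totally positive units $\xi$, form a lattice of rank three in the hyperplane $\mathcal H\subset\mathbb R^4$ of vectors with coordinate sum zero. The cone

$$\{f\in\mathcal H:2f_k<f_l\text{ for all }k,l\in\{1,2,3\}\}$$

is open in $\mathcal H$ and contains $(3,-1,-1,-1)$. It therefore contains a primitive lattice vector $f^{(3)}$. Extend this to a basis $f^{(1)},f^{(2)},f^{(3)}$ of the lattice. For $n\in\mathbb R^3$ let $\zeta(n)\in\mathbb R^4$ be the coordinatewise exponential of $\sum_kn_kf^{(k)}$. The map $\zeta$ is $\mathbb R_{\exp}$-definable, and its four coordinates have product $1$.

Let $X$ be as in Theorem 3, and let $\beta\in(0,\frac12)$ be a small rational constant, fixed below independently of $X$. For $v\in X$, $r\in\mathbb R$ and $\kappa\in[6,7]$ write

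$$\zeta=\zeta(v,r),\qquad\phi=-\kappa\,\Omega\,(0,\zeta_1,\zeta_2,\zeta_3),\qquad\delta=\beta\,g(v)\min_{0\le l\le3}\zeta_l .$$

Here $\kappa$ stands in for $2\pi$, and $\delta\le\beta$. Let $U$ consist of all pairs $(z,\delta)$ arising from such $v,r,\kappa$ with

$$z=(e^{\kappa\zeta_0}b_0,\,b_1,\,b_2,\,b_3),\qquad|b_k|=1,\qquad|b_k-1-\mathrm i\phi_k|\le\phi_k^2\le\delta\quad(0\le k\le3).$$

This set is $\mathbb R_{\exp}$-definable.

Suppose that $v\in X\cap\mathbb Z^2$. Take $\kappa=2\pi$ and a large integer $r$. Then $\zeta=\sigma(\xi)$ for a totally positive unit $\xi$. At time $t=2\pi\xi$ we have

$$t\omega-\phi=2\pi\,\Omega\,\sigma(\xi)\in2\pi\mathbb Z^4 .$$

So $\Phi_tp$ has the required form with $b_k=e^{\mathrm i\phi_k}$, provided that $\phi_k^2\le\delta$. By the choice of $f^{(3)}$, as $r\to\infty$ we have $\zeta_0\to\infty$ and $\zeta_k^2/\zeta_l\to0$ for all $k,l\in\{1,2,3\}$. The proviso therefore holds for large $r$, and $U$ is hit.

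Conversely, suppose that $\Phi_tw=z$ with $(z,\delta)\in U$ and $\|w-p\|<\delta$. The implied constants below depend only on $\Omega$ and the lattice basis. By (1), $|t-\kappa\zeta_0|<2\delta$ and $|e^{\mathrm i\omega_kt}-b_k|<2\delta$. Also $|b_k-e^{\mathrm i\phi_k}|\le\frac32\delta$. Hence the vector

$$t\omega-\phi=\Omega\,(t,\kappa\zeta_1,\kappa\zeta_2,\kappa\zeta_3)$$

is within $O(\delta)$ of $2\pi\mathbb Z^4$. Applying $\Omega^{-1}$ gives $\xi\in\mathcal O$ with $\|2\pi\sigma(\xi)-\kappa\zeta\|=O(\delta)$. By the definition of $\delta$,

$$\sigma_l(\xi)=\frac{\kappa}{2\pi}\,\zeta_l\,\bigl(1+O(\beta g(v))\bigr)\qquad(0\le l\le3). \tag{7}$$

We have $(7/(2\pi))^4<2$. So for small $\beta$, the element $\xi$ is totally positive and its norm is an integer in $(0,2)$. Thus $\xi$ is a unit, and $\sigma(\xi)=\zeta(n)$ for some $n\in\mathbb Z^3$.

Take logarithms in (7) and project orthogonally onto $\mathcal H$. This removes the common term $\log(\kappa/(2\pi))$ and yields $\|n-(v,r)\|=O(\beta g(v))$. Fix $\beta$ small enough that this is also less than $g(v)$. Then $(n_1,n_2)\in X$.

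So $U$ is a tolerant target, and it is hit if and only if $X\cap\mathbb Z^2\ne\varnothing$. Theorem 3 and Lemma 7 complete the proof. ∎

### 6.2 Semialgebraic targets

We return to the exact setting of [13], with discrete time and $\Phi_n=M^n$.

**Theorem 9.**

- *(a) The Reachability Problem reduces to the complement of the Robust Safety Problem with a rational matrix, a rational ray $S$, and a semialgebraic target.*
- *(b) Computing $\mu_1$ for real algebraic $M$, non-empty bounded semialgebraic $S$, and non-empty semialgebraic $T$ is Turing-equivalent to the Reachability Problem.*

*Proof.* Take an instance $M\in\mathbb Q^{d\times d}$, $s_0\in\mathbb Q^d$, $T$ of the Reachability Problem. Let $q\ge2$ be a common denominator of the entries of $M$ and $s_0$. Put

$$\widetilde M=\operatorname{diag}(qM,q,1),\qquad p=(qs_0,q,1),$$

and let $\Pi$ project onto the last coordinate. These data are admissible, and the orbit $\widetilde M^np=(q^{n+1}M^ns_0,\,q^{n+1},\,1)$ consists of integer points.

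By quantifier elimination, write the condition "$z_{d+1}>0$ and $(z_1,\dots,z_d)/z_{d+1}\in T$" as a positive Boolean combination of conditions $f(z)>0$ and $f(z)=0$, where each $f$ is an integer polynomial. Replace each $f=0$ by $f^2<1$. The result is an open semialgebraic set $Y\subseteq\mathbb R^{d+2}$ with the same integer points. Hence $\widetilde M^np\in Y$ if and only if $M^ns_0\in T$.

Choose $k\in\mathbb N$ such that the operator norm of $\widetilde M$ is at most $q^k$, and let

$$U=\{(z,\delta):z_{d+2}=1,\ z_{d+1}\ge1,\ 0<\delta\le1,\ B(z,\delta z_{d+1}^k)\subseteq Y\}.$$

If $\widetilde M^np\in Y$, then $U$ is hit, because $Y$ is open. Conversely, suppose that $\widetilde M^nw=z$ with $(z,\delta)\in U$ and $\|w-p\|<\delta$. Then $w_{d+1}>1$, so $z_{d+1}>q^n$ and

$$\|\widetilde M^np-z\|<q^{kn}\delta\le\delta z_{d+1}^k .$$

Thus $\widetilde M^np\in Y$. So $U$ is a semialgebraic tolerant target that is hit exactly when the given instance is positive. Lemma 7 yields (a) and one direction of (b).

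For the other direction, let $M,S,T$ be as in (b), and compute $\mu_2$ by [13, Theorem 1]. If $\mu_2=\infty$, then $\mu_1<\mu_2$. Otherwise $\mu_1<\mu_2$ if and only if some power $M^n$ lies in the semialgebraic set

$$\{G\in\mathbb R^{d\times d}:G\,B(S,\mu_2)\cap T\ne\varnothing\}.$$

Let $K\subset\mathbb R$ be the number field generated by the entries of $M$. The powers of $M$ form the orbit of the identity under the $\mathbb Q$-linear map $G\mapsto MG$ on $K^{d\times d}$. In a rational basis of this space, the inclusion into $\mathbb R^{d\times d}$ is a linear map with algebraic coefficients. The question whether $\mu_1<\mu_2$ is therefore one instance of the Reachability Problem.

If the answer is no, then $\mu_1=\mu_2$. If $\mu_1<\mu_2$, we evaluate (6) for rationals $\varepsilon$ increasing to $\mu_2$, taking $N$ from [13, Theorem 1] and computing $\mu^{(N)}$ by quantifier elimination. Eventually the value is less than $\varepsilon$, and it then equals $\mu_1$. ∎
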